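# Generalization under Non-Uniform Stability: Sharp Tail Bounds and a Determinant Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning algorithms whose stability is described by a kernel $\beta(z',z)$, which bounds the effect of a training point $z'$ on the loss at $z$. For $n$ samples and losses in $[0,L]$, we prove that with probability at least $1-e^{-p}$ the generalization gap is
$$O\big(\mathbb E\beta(Z_1,Z_1)+\sqrt p\,\|\beta\|_{\rm HS}+p\,\|\beta\|_{\rm op}+L\sqrt{p/n}\big),$$
and we give a matching lower bound. We also solve the moment problem of Bousquet, Klochkov and Zhivotovskiy for every matrix of sensitivities: up to a universal constant, a Rademacher chaos of order two is the worst case. Both results follow from an exponential inequality for sums that admit no martingale order, in which the cost of the missing order is a determinant.

## 1 Introduction

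Algorithmic stability explains the generalization of many learning methods, including regularized risk minimization (Bousquet and Elisseeff, 2002) and stochastic gradient descent (Hardt et al., 2016). In its uniform version, one number $\gamma$ bounds the effect of any training point on the loss at any test point. This case is now understood. Following Feldman and Vondrák (2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026a) proved that the gap is $O(\gamma p+L\sqrt{p/n})$ with probability $1-e^{-p}$. This rate is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

One number is often a poor description of an algorithm. A local rule may change completely near a deleted point and not at all elsewhere. A linear predictor with unbounded features has no useful $\gamma$. We therefore consider the *locally elastic stability* of Deng et al. (2021), which replaces $\gamma$ by a kernel $\beta(z',z)$.

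Deng et al. bound the gap by $O(\bar\beta\sqrt{np}+L\sqrt{p/n})$, where $\bar\beta=\sup_{z'}\mathbb E\beta(z',Z_1)$, for kernels uniformly of order $1/n$ and large $n$. This bound retains the factor $\sqrt n$ that was removed in the uniform case. The sharp uniform bound, on the other hand, sees only $\sup\beta$. To our knowledge, the correct rate under non-uniform stability has remained open.

We determine this rate. The parameter $\gamma$ splits into three quantities: the diagonal of the kernel controls the bias, its Hilbert–Schmidt norm controls the Gaussian part of the tail, and its operator norm controls the exponential part.

| Stability | Reference | Stability term | Uses the shape of $\beta$ |
|---|---|---|---|
| Uniform | Bousquet and Elisseeff (2002) | $\gamma\sqrt{np}$ | no |
| Uniform | Bousquet et al. (2020) | $\gamma p\log n$ | no |
| Uniform | Nguyen-Cung and Nguyen (2026a) | $\gamma p$ | no |
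| Locally elastic | Deng et al. (2021) | $\bar\beta\sqrt{np}$ | yes |
| Locally elastic | Theorem 5.1 | $\mathbb E\beta(Z_1,Z_1)+\sqrt p\Vert\beta\Vert_{\rm HS}+p\Vert\beta\Vert_{\rm op}$ | yes |

*Table 1. Bounds on the gap at confidence $1-e^{-p}$. Constants and the common term $L\sqrt{p/n}$ are omitted.*

The difficulty is that the loss at each training point depends on all the other points, so no ordering makes the centered losses a martingale. We show that only *cycles* of influence obstruct the martingale argument, and that a determinant bounds their total cost.

Our contributions are the following.

- We prove an exponential inequality for arbitrary bounded functions of independent variables (Theorem 4.1). It gives a version of Freedman's inequality that needs no order.
- We prove the bound in Table 1, and the same bound without the diagonal term for leave-one-out estimation (Theorem 5.1). Both are minimax optimal (Theorem 5.5).
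- We determine the worst-case moments of a sum of weakly interacting functions, up to a universal constant, for every sensitivity matrix and every moment order $p\ge2$ (Theorems 5.3 and 5.6).

**Notation.** Let $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive universal constants, and $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Markov's inequality gives $|X|\le e\|X\|_p$ with probability at least $1-e^{-p}$, so we state our bounds for moments.

For a matrix $B$, let $B_J$ be the principal submatrix on $J$, and let $B(i,S)=\sum_{j\in S}B_{ij}$. Let $\rho(B)$ be the spectral radius and $\sigma(B)^2$ the sum of the squared moduli of the eigenvalues. Then $\rho(B)\le\|B\|_{\rm op}$, and $\sigma(B)\le\|B\|_F$ by Schur's inequality.

## 2 Related Work

**Uniform stability.** Bousquet et al. (2020) reduced generalization to a moment inequality for weakly interacting functions, and asked whether their factor $\log n$ is necessary. Nguyen-Cung and Nguyen (2026a) removed it. Their work is the closest to ours, and we take three ideas from it: reading a product of conditional likelihoods as an expected number of fixed points, double centering, and passing to a doubled sample. Their count of fixed points does not give the bounds needed here (Section 6.1).

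**Non-uniform stability.** Besides Deng et al. (2021), Fan and Lei (2024) let the sensitivity depend on the index of the perturbed example, and obtain bounds with a factor $\log n$. Maurer (2017) obtains sharper bounds under conditions on second differences. We assume only bounds on first differences.

**Probabilistic tools.** Our bounds have the form of the inequality of Hanson and Wright (1971), although the functions need not be polynomials. The mixed norms in Section 6 are those of Latała (1999). Theorem 4.1 is a product-space relative of the Gaussian change of variables of Ramer (1974). The correspondence between random thresholds and random graphs in Lemma 6.2 comes from epidemic and cascade models (Sellke, 1983; Kempe et al., 2003). The Cauchy–Schwarz step in Lemma 6.3 follows the decoupling argument of de la Peña (1999).

## 3 Preliminaries

### 3.1 Locally Elastic Stability

Let $Z=(Z_1,\dots,Z_n)$ be i.i.d. with law $P$ on $\mathcal Z$. An input to the algorithm is a tuple $s\in(\mathcal Z\cup\{\bot\})^n$, where $\bot$ marks a deleted entry. Let $s^{\setminus j}$ be $s$ with entry $j$ deleted. We write $\ell(s,z)\in[0,L]$ for the loss at $z$ of the predictor trained on $s$. All functions are measurable.

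**Assumption 3.1** (Deng et al., 2021). There is a kernel $\beta:\mathcal Z^2\to[0,\infty)$ such that, whenever $s_j\ne\bot$,
$$|\ell(s,z)-\ell(s^{\setminus j},z)|\le\beta(s_j,z)\qquad\text{for all }z.$$

The upper bounds use this only for inputs $s$ with at most one deleted entry. The norms $\|\beta\|_{\rm HS}$ and $\|\beta\|_{\rm op}$ are those of the integral operator on $L_2(P)$. In particular, $\|\beta\|_{\rm HS}^2=\iint\beta^2\,dP\,dP$.

**Learning objective.** Let $R(s)=\int\ell(s,z)\,dP(z)$. We compare the risk $R=R(Z)$ with the training error and the leave-one-out error,
$$\widehat R=\frac1n\sum_i\ell(Z,Z_i),\qquad \widehat R_{\rm loo}=\frac1n\sum_i\ell(Z^{\setminus i},Z_i).$$

### 3.2 Weakly Interacting Functions

Here $Z_1,\dots,Z_n$ are independent with arbitrary laws $P_i$, and $\mathbb E_i$ integrates over $Z_i$ alone. Conditional expectations are defined by integrating out coordinates.

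A nonnegative matrix $B$ with zero diagonal is a *sensitivity matrix* for $g_1,\dots,g_n$ if, for all $j\neq i$, changing coordinate $j$ changes $g_i$ by at most $B_{ij}$. The dependence of $g_i$ on its own coordinate is not restricted.

**Assumption 3.2.** The bounded functions $g_1,\dots,g_n$ have sensitivity matrix $B$ and satisfy $\mathbb E_ig_i=0$ and $|\mathbb E[g_i\mid Z_i]|\le M_i$.

The problem of Bousquet et al. (2020) is the case in which all $M_i$ are equal and all off-diagonal $B_{ij}$ are equal.

## 4 The Determinant Inequality

### 4.1 Statement and Construction

A *cycle* $\omega$ is a directed cycle on at least two distinct vertices of $[n]$. For a matrix $A$, let $A(\omega)$ be the product of $A_{ij}$ over its arcs. Define
$$\Pi(B)=\prod_\omega\big(1-Q(\omega)\big),\qquad Q_{ij}=1-e^{-2B_{ij}}.$$

**Theorem 4.1.** Let $f_1,\dots,f_n$ be bounded. For each $z$, let $B(z)$ be a nonnegative matrix with zero diagonal such that, for all $i,t,z'$,
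$$|f_i(t,z_{-i})-f_i(t,z'_{-i})|\le\sum_{j:\,z'_j\ne z_j}B_{ij}(z).\tag{1}$$
Then
$$\mathbb E\bigg[\Pi(B(Z))\prod_{i=1}^n\frac{e^{f_i(Z)}}{\mathbb E_ie^{f_i}}\bigg]\le1.\tag{2}$$
Moreover, every nonnegative matrix $B$ with zero diagonal and $\rho(B)<1/2$ satisfies
$$\Pi(B)\ge\det(I-2B)\ge\exp\Big(-\frac{2\sigma(B)^2}{1-2\rho(B)}\Big).\tag{3}$$

A fixed sensitivity matrix satisfies (1). If it is strictly lower triangular, then $\Pi(B)=1$, and the product in (2) is the usual exponential martingale. For finite spaces, the general case is proved in two steps.

**Step I: A random game.** Assume that every point has positive probability. Draw independent exponential variables $X_{i,t}$ with rates $P_i(t)$. Given the actions $z_{-i}$ of the other players, player $i$ receives the payoff
$$\psi_i(t,z)=f_i(t,z_{-i})-\log X_{i,t}$$
for action $t$. Its *margin* at $z$ is
$$r_i(z)=\psi_i(z_i,z)-\max_{t\ne z_i}\psi_i(t,z),$$
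with $\max\emptyset=-\infty$. Call $z$ an *equilibrium* if all margins are positive.

**Step II: Unique equilibria.** The events "$z$ is the only equilibrium" are disjoint, so their probabilities sum to at most one. We show that each has probability at least the corresponding term of (2). Appendix A gives the details.

### 4.2 Extension of Freedman's Inequality

**Corollary 4.2.** Suppose that $g_1,\dots,g_n$ have sensitivity matrix $B$, with $\mathbb E_ig_i=0$ and $|g_i|\le b$. Let $V=\sum_i\mathbb E_ig_i^2$. For all $v,t>0$,
$$\mathbb P\Big(\sum_ig_i\ge\sqrt{2(v+4\sigma(B)^2)t}+\max\{b/3,\,2\rho(B)\}\,t,\ \ V\le v\Big)\le e^{-t}.$$

For strictly lower triangular $B$ we have $\sigma(B)=\rho(B)=0$. The corollary then recovers the inequality of Freedman (1975) for martingales generated by independent variables, with its usual constants.

## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1** (Generalization). Under Assumption 3.1, for $p\ge2$ let
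$$\Delta_p=\sqrt p\,\|\beta\|_{\rm HS}+p\,\|\beta\|_{\rm op}+L\sqrt{p/n}.$$
Then
$$\|R-\widehat R_{\rm loo}\|_p\le C\Delta_p,\qquad \|R-\widehat R\|_p\le\mathbb E\beta(Z_1,Z_1)+C\Delta_p.$$

**Remark 5.2.** A constant kernel recovers the optimal uniform bound. The theorem also applies where uniform stability gives nothing.

*Heavy-tailed features.* Let $w$ minimize $\frac1n\sum_j\phi(\langle w,x_j\rangle,y_j)+\frac\mu2\|w\|^2$, with $\phi$ convex and 1-Lipschitz in its first argument. Deleting point $j$ moves $w$ by at most $\|x_j\|/(\mu n)$. For a 1-Lipschitz evaluation loss in $[0,1]$, we can take $\beta=\|x'\|\|x\|/(\mu n)$. The gap is then $O(p\,\mathbb E\|x\|^2/(\mu n)+\sqrt{p/n})$, so a second moment suffices for exponential tails.

*Local rules.* Suppose that the prediction at $x$ depends only on training points within distance $r$ of $x$, and that each ball of radius $r$ has mass at most $\theta$. The kernel $L\mathbf 1\{d(x,x')\le r\}$ has norms at most $L\sqrt\theta$ and $L\theta$. Hence $\|R-\widehat R_{\rm loo}\|_p=O(L\sqrt{p(\theta+1/n)})$ for every such rule.

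**Theorem 5.3** (Comparison). Under Assumption 3.2, for every $p\ge2$,
$$\Big\|\sum_ig_i\Big\|_p\le C\|Y\|_p,\qquad Y=\sum_iM_i\varepsilon_i+\sum_{i\ne j}B_{ij}\varepsilon_i\varepsilon_j.$$
Also,
$$\Big\|\sum_ig_i\Big\|_p\le C\big(\sqrt p\,\|M\|_2+\sqrt p\,\|B\|_F+p\,\|B\|_{\rm op}\big).\tag{4}$$

**Remark 5.4.** With equal parameters, (4) is the theorem of Nguyen-Cung and Nguyen (2026a) up to constants. In general their interaction term is $pn\max_{ij}B_{ij}$, which can be much larger. For the adjacency matrix of a $d$-regular graph it is $pn$, whereas (4) gives $\sqrt{pnd}+pd$.

### 5.2 Lower Bounds

We may always truncate $\beta$ at $L$. It then satisfies $\|\beta\|_{\rm op}\le\|\beta\|_{\rm HS}\le\sqrt{L\|\beta\|_{\rm op}}$, because $\iint\beta^2\le L\iint\beta$. The next theorem covers all nonzero norms in this range.

**Theorem 5.5.** Let $n\ge1$, $p\ge2$, $\kappa_0\ge0$ and $0<\kappa_2\le\kappa_1\le\sqrt{L\kappa_2}$. Take suprema over all learning problems that satisfy Assumption 3.1 with
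$$\mathbb E\beta(Z_1,Z_1)\le\kappa_0,\qquad\|\beta\|_{\rm HS}\le\kappa_1,\qquad\|\beta\|_{\rm op}\le\kappa_2.$$
Then
$$\sup\|R-\widehat R_{\rm loo}\|_p\ge c\min\{L,\ \sqrt p\,\kappa_1+p\kappa_2+L\sqrt{p/n}\},$$
$$\sup\|R-\widehat R\|_p\ge c\min\{L,\ \kappa_0+\sqrt p\,\kappa_1+p\kappa_2+L\sqrt{p/n}\}.$$

**Theorem 5.6.** For every $M$ and $B$, there are functions satisfying Assumption 3.2 with $\|\sum_ig_i\|_p=\frac12\|Y\|_p$ for all $p$.

**Remark 5.7.** Theorem 5.3 is thus sharp for each individual pair $(M,B)$. Theorem 5.1 is sharp over kernels with given norms. We do not claim that it is sharp for each individual kernel.

## 6 Overview of the Analysis

### 6.1 Technical Challenges

Suppose that $z$ and $z'$ are both equilibria and differ on the set $S$. Then $r_i(z)\le2B(i,S)$ for every $i\in S$. The argument of Nguyen-Cung and Nguyen (2026a) sums over all such sets, which leads to
$$\sum_{S\neq\emptyset}\prod_{i\in S}CB(i,S).$$

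This sum is too large when one coordinate influences many others. For a star with $B_{1j}=B_{j1}=c/\sqrt n$, both norms of $B$ are $O(c)$, but the sum is $e^{\Omega(\sqrt n)}$. It counts every set of leaves that might follow the center. We instead compute the probability that no such $S$ exists, and find that it depends only on cycles.

A second difficulty is that a few coordinates can inflate the norms of $B$ without affecting the tail. Both upper bounds therefore remove a small set of coordinates before applying Theorem 4.1.

### 6.2 Key Ingredients of the Proof

The lemmas below are proved in Appendix C.

**Margins and cycles.** Let $\pi_i(z)=P_i(z_i)e^{f_i(z)}/\mathbb E_ie^{f_i}$.

**Lemma 6.1.** For fixed $z$, the margins are independent. They satisfy $\mathbb P(r_i(z)>0)=\pi_i(z)$ and $\mathbb P(r_i(z)>x)\ge\pi_i(z)e^{-x}$ for $x\ge0$.

Given thresholds $\xi\in[0,\infty]^n$, call a nonempty set $S$ *closed* if $\xi_i\le2B(i,S)$ for all $i\in S$.

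**Lemma 6.2.** If the $\xi_i$ are independent standard exponentials, then $\mathbb P(\text{no set is closed})\ge\Pi(B)$.

**Decoupling.** Theorem 4.1 lets us replace each function's own coordinate by an independent copy. This gives the next bound.

**Lemma 6.3.** If Assumption 3.2 holds with $M=0$, then for $p\ge2$,
$$\Big\|\sum_ig_i\Big\|_p\le C(\sqrt p\|B\|_F+p\|B\|_{\rm op}).$$

**Removing exceptional coordinates.** Let $k=\lfloor p\rfloor$ and $K=\{x\in[0,1]^n:\|x\|_2^2\le k\}$. For $v\ge0$, put $\|v\|_{(k)}=\max_{x\in K}\langle v,x\rangle$. For symmetric $B$, let $w_i$ be the Euclidean norm of row $i$, and define
$$N=\max_{x,y\in K}x^\top By,\qquad\Theta=\|M\|_{(k)}+\|w\|_{(k)}+N.$$

**Lemma 6.4.**

(a) If changing coordinate $j$ changes $X(Z)$ by at most $v_j$, then $\|X-\mathbb EX\|_p\le C\|v\|_{(k)}$.

(b) There is a set $F$ with $|F|\le2k$ and $\sqrt k\|B_{F^c}\|_F+k\|B_{F^c}\|_{\rm op}\le\Theta$.

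**Lemma 6.5.** For symmetric $B$, we have $\Theta\le C\|Y\|_p$.

## 7 Conclusion and Future Work

We determined the optimal tail of the generalization gap under locally elastic stability, and the worst-case moments of weakly interacting sums for every sensitivity matrix. Both rest on the fact that only cycles of influence have to be paid for.

Two directions remain. Theorem 4.1 allows the matrix to depend on the sample, which may help with algorithms that are stable only on typical data. Our assumptions also bound influences in absolute value, and it would be useful to exploit cancellation between influences of opposite signs.

## References

- Boucheron, Lugosi and Massart (2003). Concentration inequalities using the entropy method. *Ann. Probab.*
- Bousquet and Elisseeff (2002). Stability and generalization. *JMLR*.
- Bousquet, Klochkov and Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
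- de la Peña (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*
- Deng, He and Su (2021). Toward better generalization bounds with locally elastic stability. *ICML*.
- Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Fan and Lei (2024). High-probability generalization bounds for pointwise uniformly stable algorithms. *Appl. Comput. Harmon. Anal.*
- Feldman and Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- Hanson and Wright (1971). A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.*
- Hardt, Recht and Singer (2016). Train faster, generalize better. *ICML*.
- Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*
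- Kempe, Kleinberg and Tardos (2003). Maximizing the spread of influence through a social network. *KDD*.
- Latała (1999). Tail and moment estimates for some types of chaos. *Studia Math.*
- Maurer (2017). A second-order look at stability and generalization. *COLT*.
- Nguyen-Cung and Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Nguyen-Cung and Nguyen (2026b). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.
- Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*
- Sellke (1983). On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.*

## A Proof of the Determinant Inequality

### A.1 Proof of Theorem 4.1

**Finite spaces.** Fix $z$ and write $B=B(z)$. Suppose that $z$ and $z'\ne z$ are both equilibria, and let $S=\{i:z_i\ne z_i'\}$. For $i\in S$, apply (1) with $t=z_i$ and with $t=z_i'$ to get
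$$r_i(z)\le\psi_i(z_i,z)-\psi_i(z_i',z)\le\psi_i(z_i,z')-\psi_i(z_i',z')+2B(i,S)\le2B(i,S).$$
Thus $S$ is closed for the thresholds $r_i(z)$.

By Lemma 6.1, $z$ is an equilibrium with probability $\prod_i\pi_i(z)$. Conditionally on this event, the margins are independent and stochastically dominate standard exponentials. Increasing the thresholds cannot create a closed set. Lemma 6.2 therefore gives
$$\mathbb P(z\text{ is the only equilibrium})\ge\Pi(B(z))\prod_i\pi_i(z).$$
Summing over $z$ proves (2).

**General spaces.** Let $Z^1,Z^2,\dots$ be independent copies of $Z$. Condition on the first $m$ copies. Apply the finite case to the uniform law on $[m]^n$, evaluating $f_i$ and $B$ at $(Z_1^{l_1},\dots,Z_n^{l_n})$ for the index $(l_1,\dots,l_n)$. Condition (1) is inherited, since different values have different indices. Now take expectations. By symmetry all $m^n$ terms have the same mean, so
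$$\mathbb E\bigg[\Pi(B(Z^1))\prod_i\frac{e^{f_i(Z^1)}}{m^{-1}\sum_{l\le m}e^{f_i(Z_i^l,Z^1_{-i})}}\bigg]\le1.$$
The strong law of large numbers, applied given $Z^1$, and Fatou's lemma yield (2).

**The determinant.** Traversing a cycle $\omega$ exactly $l$ times gives $|\omega|$ closed walks of length $l|\omega|$, one for each starting vertex. Different pairs $(\omega,l)$ give different walks. Since $0\le Q\le2B$ entrywise,
$$-\log\Pi(B)=\sum_\omega\sum_{l\ge1}\frac{Q(\omega)^l}{l}\le\sum_{m\ge2}\frac{\operatorname{tr}\big((2B)^m\big)}{m}=-\log\det(I-2B).$$
The last equality uses $\rho(2B)<1$ and $\operatorname{tr}B=0$. Finally, $\operatorname{tr}(B^m)\le\sigma(B)^2\rho(B)^{m-2}$ and $1/m\le1/2$. Summing the geometric series proves (3). ∎

### A.2 Proof of Corollary 4.2

Let $a=\max\{b/3,2\rho(B)\}$, $v'=v+4\sigma(B)^2$ and $0<\lambda<1/a$. Bernstein's estimate gives
$$\log\mathbb E_ie^{\lambda g_i}\le\frac{\lambda^2\mathbb E_ig_i^2}{2(1-a\lambda)}.$$
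Theorem 4.1 with $f_i=\lambda g_i$ then yields
$$\mathbb E\big[e^{\lambda\sum_ig_i}\mathbf 1\{V\le v\}\big]\le\exp\frac{\lambda^2v'}{2(1-a\lambda)}.$$
Apply Markov's inequality with $1/\lambda=a+\sqrt{v'/(2t)}$. ∎

## B Proof of the Upper Bounds

We use the following consequence of the inequality $x^p\le(p/(e\lambda))^pe^{\lambda x}$ for $x\ge0$ and $\lambda>0$:
$$\|X\|_p\le\frac{p}{e\lambda}\big(\mathbb Ee^{\lambda X}+\mathbb Ee^{-\lambda X}\big)^{1/p}.\tag{5}$$

### B.1 Proof of Theorem 5.1

Both gaps are at most $L$, so assume $p\le n$. Truncating $\beta$ at $L$ preserves Assumption 3.1 and increases none of the three parameters, so assume $\beta\le L$.

**Step 1: A doubled sample.** Let $g_i=\ell(Z^{\setminus i},Z_i)-R(Z^{\setminus i})$. Draw independent pairs $W_i=(Z_i^+,Z_i^-)\sim P\otimes P$, and let $Z^\varepsilon=(Z_i^{\varepsilon_i})_i$. Define
$$a_i=\ell((Z^\varepsilon)^{\setminus i},Z_i^+)-\ell((Z^\varepsilon)^{\setminus i},Z_i^-),\qquad T=\sum_i\varepsilon_ia_i.$$
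The unselected points are independent of $Z^\varepsilon$, so $\mathbb E[T\mid Z^\varepsilon]=\sum_ig_i(Z^\varepsilon)$. Hence $\|\sum_ig_i\|_p\le\|T\|_p$.

Given $W$, the function $a_i$ does not depend on $\varepsilon_i$, and $|a_i|\le L$. Flipping $\varepsilon_j$ for $j\ne i$ changes it by at most
$$B_{ij}=\widetilde\beta(W_j,W_i):=\sum_{u,v\in\{+,-\}}\beta(Z_j^u,Z_i^v)\le4L.$$

**Step 2: The expected weight of cycles.** Each of the four kernels in $\widetilde\beta$ has the same norms on $L_2(P\otimes P)$ as $\beta$ has on $L_2(P)$. The vertices of a cycle $\omega$ of length $m$ are distinct, so $\mathbb EB(\omega)$ is the trace of the $m$-th power of the operator with kernel $\widetilde\beta$. Therefore
$$\mathbb EB(\omega)\le4^m\|\beta\|_{\rm HS}^2\|\beta\|_{\rm op}^{m-2}.$$

Set $\lambda=p/(16n\Delta_p)$. Then
$$\lambda n\|\beta\|_{\rm HS}\le\frac{\sqrt p}{16},\qquad\lambda n\|\beta\|_{\rm op}\le\frac1{16},\qquad\lambda L\le\frac1{16}\sqrt{\frac pn}\le\frac1{16}.$$
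For $J\subseteq[n]$, let $\Sigma_J=\sum_{\omega\subseteq J}(2\lambda)^{|\omega|}B(\omega)$. There are at most $n^m/m$ cycles of length $m$, so
$$\mathbb E\Sigma_{[n]}\le(8\lambda n\|\beta\|_{\rm HS})^2\sum_{m\ge2}\frac{2^{2-m}}{m}\le\frac p4.$$

**Step 3: Removing exceptional pairs.** Let $D(W)=\min\{|F|:\Sigma_{F^c}\le p/2\}$. The quantity $\Sigma_J$ increases with $J$ and depends only on $(W_j)_{j\in J}$. Changing one pair thus changes $D$ by at most one, since its index can be added to $F$.

Markov's inequality gives $\mathbb P(D=0)\ge1/2$. By Lemma E.1, $(\mathbb ED)^2\le2\operatorname{Var}D\le n$, and then $\|D\|_p\le C\sqrt{np}$.

**Step 4: The remaining sum.** Let $F$ attain the minimum, with ties broken by a fixed order. The terms of $T$ in $F$ contribute at most $LD$ in absolute value. Let $T'$ be the sum of the other terms.

Condition on $W$ and $\varepsilon_F$, and apply (2) on $F^c$ with $f_i=\pm\lambda\varepsilon_ia_i$. Here $Q_{ij}\le2\lambda B_{ij}\le1/2$, so
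$$-\log\Pi(\lambda B_{F^c})\le2\Sigma_{F^c}\le p.$$
Also $\prod_i\mathbb E_ie^{f_i}=\prod_i\cosh(\lambda a_i)\le e^{n\lambda^2L^2/2}\le e^p$. Thus $\mathbb Ee^{\pm\lambda T'}\le e^{2p}$, and (5) gives $\|T'\|_p\le Cp/\lambda$. Together with Step 3, this shows $\|\sum_ig_i\|_p\le Cn\Delta_p$.

**Step 5: Returning to the risk.** Assumption 3.1 gives
$$\Big|\widehat R_{\rm loo}-R-\frac1n\sum_ig_i\Big|\le\frac1n\sum_i\int\beta(Z_i,z)\,dP(z),\qquad|\widehat R-\widehat R_{\rm loo}|\le\frac1n\sum_i\beta(Z_i,Z_i).$$
Both right sides are averages of independent variables in $[0,L]$. The first has mean at most $\|\beta\|_{\rm HS}$, and the second has mean $\mathbb E\beta(Z_1,Z_1)$. By Lemma E.1, their $L_p$ norms exceed their means by at most $CL\sqrt{p/n}$. ∎

### B.2 Proof of Theorem 5.3

Let $Y_2$ be the quadratic part of $Y$. The symmetry $\varepsilon\mapsto-\varepsilon$ gives $\|Y_2\|_p\le\|Y\|_p$. Replacing $B$ by $B+B^\top$ preserves Assumption 3.2 and at most doubles $\|Y\|_p$ and the norms of $B$. So assume that $B$ is symmetric.

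It suffices to prove $\|\sum_ig_i\|_p\le C\Theta$. Lemma 6.5 then gives the comparison, and (4) follows from
$$\Theta\le\sqrt k\|M\|_2+\sqrt k\|B\|_F+k\|B\|_{\rm op}.$$

Take $F$ from Lemma 6.4(b). Since $\frac12\mathbf 1_F\in K$,
$$\langle M,\mathbf 1_F\rangle\le2\Theta,\qquad\|B\mathbf 1_F\|_{(k)}\le2\Theta,\qquad\mathbf 1_F^\top B\mathbf 1_F\le4\Theta.$$
Put $\zeta_i=\mathbb E[g_i\mid Z_F,Z_i]$. It differs from $\mathbb E[g_i\mid Z_i]$ by at most $B(i,F)$, so $|\zeta_i|\le M_i+B(i,F)$. Condition on $Z_F$ and write
$$\sum_ig_i=\sum_{i\in F}g_i+\sum_{i\notin F}\zeta_i+\sum_{i\notin F}(g_i-\zeta_i).$$

- The first sum has conditional mean $\sum_{i\in F}\zeta_i$, which is at most $6\Theta$ in absolute value. A coordinate $j\notin F$ changes the sum by at most $(B\mathbf 1_F)_j$. Lemma 6.4(a) bounds its conditional $L_p$ norm by $C\Theta$.
- The second sum has conditional mean zero, because $\mathbb E_ig_i=0$. A coordinate $j\notin F$ changes it by at most $2(M+B\mathbf 1_F)_j$. Lemma 6.4(a) again gives $C\Theta$.
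- The terms of the third sum satisfy Assumption 3.2 conditionally, with $M=0$ and matrix $B_{F^c}$. Lemmas 6.3 and 6.4(b), with $p\le2k$, give $C\Theta$.

Adding the bounds and integrating over $Z_F$ completes the proof. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 6.1

The margin $r_i(z)$ depends only on $(X_{i,t})_t$, which gives independence. The variable $e^{-\psi_i(t,z)}$ is exponential with rate $P_i(t)e^{f_i(t,z_{-i})}$. The event $r_i(z)>x$ says that $e^xe^{-\psi_i(z_i,z)}$ is smaller than all the variables with $t\ne z_i$. Its probability is
$$\frac{\pi_i(z)e^{-x}}{\pi_i(z)e^{-x}+1-\pi_i(z)}.$$
The denominator is at most one for $x\ge0$, and equals one at $x=0$. ∎

### C.2 Proof of Lemma 6.2

Say that $i$ *passes* a set $S$ if $\xi_i\le2B(i,S)$. Let $S_0=[n]$, and let $S_{l+1}$ consist of the elements of $S_l$ that pass $S_l$. Every closed set lies in every $S_l$. The chain is constant from step $n$ on, so $S_n$ is empty or closed. Thus no set is closed exactly when $S_n=\emptyset$.

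Now draw a digraph with independent arcs, where $i\to j$ is present with probability $Q_{ij}$. Define a second chain in the same way, with $i$ passing $S$ if it has an arc into $S$. This chain ends in the empty set exactly when the digraph is acyclic.

The two chains have the same law. In both models, different vertices use independent randomness, passing is monotone in $S$, and $i$ fails $S$ with probability $e^{-2B(i,S)}$. For a fixed sequence $[n]=A_0\supseteq\dots\supseteq A_n$, the probability that the chain equals it is therefore a product over $i$. In both models, the factor of $i\in A_l\setminus A_{l+1}$ is
$$e^{-2B(i,A_l)}-e^{-2B(i,A_{l-1})},$$
with the second term omitted for $l=0$. The factor of $i\in A_n$ is $1-e^{-2B(i,A_{n-1})}$.

For each cycle $\omega$, the event that one of its arcs is missing is decreasing and has probability $1-Q(\omega)$. By Lemma E.2, the digraph is acyclic with probability at least $\Pi(B)$. ∎

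### C.3 Proof of Lemma 6.3

If $B=0$, all $g_i$ vanish. Otherwise let $|\lambda|\le1/(8\|B\|_{\rm op})$. By Cauchy–Schwarz,
$$\Big(\mathbb Ee^{\lambda\sum_ig_i}\Big)^2\le\mathbb E\prod_i\frac{e^{2\lambda g_i}}{\mathbb E_ie^{2\lambda g_i}}\cdot\mathbb E\prod_i\mathbb E_ie^{2\lambda g_i}.$$
Theorem 4.1, with the matrix $2|\lambda|B$, bounds the first factor by $\exp(16\lambda^2\|B\|_F^2)$.

For the second factor, use $e^x\le x+e^{x^2}$ and $\mathbb E_ig_i=0$. With $Z'$ an independent copy of $Z$, this gives
$$\mathbb E\prod_i\mathbb E_ie^{2\lambda g_i}\le\mathbb Ee^{4\lambda^2U},\qquad U=\sum_iq_i(Z)^2,\quad q_i(z)=g_i(Z_i',z_{-i}).$$

Condition on $Z'$. Each $q_i$ has mean zero because $M=0$. Every coordinate $j$, including $j=i$, changes $q_i$ by at most $B_{ij}$. Hence $\mathbb EU\le\frac12\|B\|_F^2$ by Lemma E.1.

Let $U^{(j)}$ be the value of $U$ after coordinate $j$ is changed. The inequality $a^2-b^2\le2a(a-b)$ gives $U-U^{(j)}\le2\sum_i|q_i|B_{ij}$. Therefore
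$$\sum_j(U-U^{(j)})_+^2\le4\|B\|_{\rm op}^2U.$$
Lemma E.3 with $\theta=4\lambda^2$ now bounds the second factor by $\exp(4\lambda^2\|B\|_F^2)$.

Thus $\log\mathbb Ee^{\lambda\sum_ig_i}\le10\lambda^2\|B\|_F^2$. Apply (5) with $\lambda=\min\{\sqrt p/\|B\|_F,\ 1/(8\|B\|_{\rm op})\}$. ∎

### C.4 Proof of Lemma 6.4

For $v\ge0$, let $J$ index its $\min\{k,n\}$ largest entries. We claim that
$$\sum_{i\in J}v_i\le\|v\|_{(k)},\qquad\sqrt k\|v_{J^c}\|_2\le\|v\|_{(k)}.\tag{6}$$
The first inequality holds because $\mathbf 1_J\in K$. For the second, assume $v_{J^c}\neq0$. If $\sqrt k\,v_{J^c}/\|v_{J^c}\|_2$ lies in $K$, use it as the test vector. Otherwise some entry outside $J$ exceeds $\|v_{J^c}\|_2/\sqrt k$. Then so do all $k$ entries in $J$, and the first inequality implies the second.

**(a)** We have $|X-\mathbb E[X\mid Z_{J^c}]|\le\sum_{j\in J}v_j$. Apply Lemma E.1 to $\mathbb E[X\mid Z_{J^c}]$, and use (6) and $p\le2k$.

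**(b)** Start with $y=0\in[0,1]^n$, and let $F_1=\{i:y_i=1\}$ throughout. While $\sum_iy_i<k$ and $F_1\ne[n]$, perform the following step.

1. Take a nonnegative unit eigenvector $u^t$ of $B_{F_1^c}$ with eigenvalue $\|B_{F_1^c}\|_{\rm op}$, and extend it by zeros. It exists because $B$ is symmetric and nonnegative.
2. Add $\alpha_t(u_i^t)^2$ to each $y_i$, where $\alpha_t$ is the largest number that keeps $y\in[0,1]^n$ and $\sum_iy_i\le k$.

Each step enlarges $F_1$ or ends the process. At the end, $|F_1|\le k$.

We claim that $k\|B_{F_1^c}\|_{\rm op}\le N$. This is trivial if $F_1=[n]$. Otherwise $\sum_t\alpha_t=k$. The vector $x=(\sqrt{y_i})_i$ lies in $K$, and Cauchy–Schwarz gives $x_ix_j\ge\sum_t\alpha_tu_i^tu_j^t$. Since $B\ge0$ and the operator norms decrease along the process,
$$N\ge x^\top Bx\ge\sum_t\alpha_t(u^t)^\top Bu^t\ge k\|B_{F_1^c}\|_{\rm op}.$$

Let $F_2$ index the $\min\{k,n\}$ largest entries of $w$, and put $F=F_1\cup F_2$. By (6), $\sqrt k\|B_{F^c}\|_F\le\sqrt k\|w_{F_2^c}\|_2\le\|w\|_{(k)}$. Also $k\|B_{F^c}\|_{\rm op}\le N$. ∎

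### C.5 Proof of Lemma 6.5

Let $H$ be a multilinear polynomial, and let $x\in[0,1]^n$ satisfy $\|x\|_2^2\le p$. The density $\varphi=\prod_i(1+x_i\varepsilon_i)$ has $\mathbb E\varphi=1$ and $\mathbb E\varphi^2\le e^p$. By interpolation, $\|\varphi\|_{p/(p-1)}\le\|\varphi\|_2^{2/p}\le e$. Hölder's inequality gives
$$H(x)=\mathbb E[H(\varepsilon)\varphi]\le e\|H(\varepsilon)\|_p.\tag{7}$$

Taking $H=Y$ shows that $\langle M,x\rangle+x^\top Bx\le e\|Y\|_p$ on $K$. Hence $\|M\|_{(k)}\le e\|Y\|_p$. For $x,y\in K$, the midpoint $u$ lies in $K$ and $x^\top By\le2u^\top Bu$. Hence $N\le2e\|Y\|_p$.

It remains to bound $\|w\|_{(k)}$. For $J\subseteq[n]$, let
$$X_J=\sum_{i\in J}\varepsilon_i\eta_i,\qquad\eta_i=\sum_{j\notin J}B_{ij}\varepsilon_j.$$
Flipping the signs in $J$ decreases the quadratic part $Y_2$ of $Y$ by $4X_J$. Thus $\|X_J\|_p\le\frac12\|Y_2\|_p\le\frac12\|Y\|_p$.

Given the signs outside $J$, the variable $X_J$ has the law of $\sum_{i\in J}\varepsilon_i|\eta_i|$. Apply (7) conditionally and take expectations. For $x\in K$, this gives
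$$\sum_{i\in J}x_i\mathbb E|\eta_i|\le e\|X_J\|_p.$$
Now average over a uniformly random $J$. By Jensen's and Khintchine's inequalities, the left side becomes at least
$$\frac14\sum_ix_i\mathbb E\Big|\sum_jB_{ij}\varepsilon_j\Big|\ge c\langle x,w\rangle.$$
Therefore $\|w\|_{(k)}\le C\|Y\|_p$. ∎

## D Lower Bounds

**Proof of Theorem 5.6.** Take $Z=\varepsilon$ and $g_i=\frac12\varepsilon_i(M_i+\sum_jB_{ij}\varepsilon_j)$. These functions satisfy Assumption 3.2 and sum to $Y/2$. ∎

**Proof of Theorem 5.5.**

*Removing the diagonal.* Given any learning problem, attach an independent uniform tag in $[0,1]$ to each example. Before evaluating the loss at a point, delete all training entries that carry its tag. The new problem has the kernel $\beta\cdot\mathbf 1\{\text{tags differ}\}$, which has zero diagonal and unchanged norms. Its risk is unchanged. Almost surely, its training error and its leave-one-out error both equal the original leave-one-out error.

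Both suprema are therefore at least $\Lambda$, the supremum of $\|R-\widehat R_{\rm loo}\|_p$ under the two norm constraints alone.

*A parity construction.* Let examples $(x,y)$ be uniform on $[m]\times\{\pm1\}$, and let $\gamma\le L$. Define
$$\ell(s,(x,y))=\frac L2+\frac\gamma2\,y\prod_{j:\,s_j\ne\bot,\ x_j=x}y_j.$$
This problem has the kernel $\gamma\mathbf 1\{x'=x\}$, with Hilbert–Schmidt norm $\gamma/\sqrt m$ and operator norm $\gamma/m$. Its risk is $L/2$.

Let $n_x$ be the number of examples in cell $x$, and let $\chi_x$ be the product of their signs. For an empty cell, let $\chi_x$ be a fresh uniform sign. The $\chi_x$ are independent uniform signs, independent of the counts, and
$$\widehat R_{\rm loo}-R=\frac{\gamma}{2n}\sum_xn_x\chi_x.$$

With $m=1$ and $\gamma=\kappa_2\le L$, we obtain $\Lambda\ge\kappa_2/2$.

If $p\le(\kappa_1/\kappa_2)^2$, take $m=\lceil(\kappa_1/\kappa_2)^2\rceil$ and $\gamma=\kappa_1^2/\kappa_2\le L$. Both norm constraints hold. Jensen's inequality over the counts, followed by (7) at the constant vector $\sqrt{p/m}$, gives
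$$\Lambda\ge\frac\gamma{2m}\Big\|\sum_x\chi_x\Big\|_p\ge\frac\gamma{2e}\sqrt{\frac pm}\ge c\sqrt p\,\kappa_1.$$
If $p>(\kappa_1/\kappa_2)^2$, then $\sqrt p\,\kappa_1\le p\kappa_2$, and the next construction covers this term.

*A constant kernel.* Take a problem from Lemma E.4 with $\gamma=\kappa_2$, and extend it by replacing every deleted entry with a fixed example. It satisfies Assumption 3.1 with $\beta\equiv\kappa_2$, whose two norms equal $\kappa_2\le\kappa_1$. Since $|\widehat R-\widehat R_{\rm loo}|\le\kappa_2\le2\Lambda$,
$$3\Lambda\ge c\min\{L,\ p\kappa_2+L\sqrt{p/n}\}.$$
Together, these bounds prove the first claim.

*The diagonal term.* Let $P$ be uniform on $[0,1]$, and let $\ell(s,z)=\min\{L,\kappa_0\}\mathbf 1\{z\text{ occurs in }s\}$. The kernel $\kappa_0\mathbf 1\{z'=z\}$ has both norms zero, and $|R-\widehat R|=\min\{L,\kappa_0\}$. Combined with the bound on $\Lambda$, this proves the second claim. ∎

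## E Auxiliary Lemmas

**Lemma E.1** (Efron–Stein and McDiarmid inequalities). Let $X$ be a function of independent variables, and suppose that changing coordinate $j$ changes $X$ by at most $v_j$. Then $\operatorname{Var}X\le\frac12\|v\|_2^2$, and $\|X-\mathbb EX\|_p\le C\sqrt p\|v\|_2$ for $p\ge2$.

**Lemma E.2** (Harris, 1960). For decreasing events of finitely many independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.

**Lemma E.3** (Boucheron et al., 2003, Theorem 5). Let $U\ge0$ be a bounded function of independent variables $Z$, and let $U^{(j)}$ be its value after resampling coordinate $j$. If $\mathbb E[\sum_j(U-U^{(j)})_+^2\mid Z]\le aU$, then
$$\log\mathbb Ee^{\theta U}\le\frac{\theta\,\mathbb EU}{1-a\theta}\qquad\text{for }0\le\theta<1/a.$$

**Lemma E.4** (Nguyen-Cung and Nguyen, 2026b). For all $n\ge1$, $L>0$, $\gamma\ge0$ and $p\ge1$, there is a deterministic learning algorithm, together with a distribution and a loss in $[0,L]$, such that replacing one training point changes the loss at any point by at most $\gamma$, and
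$$\|R-\widehat R\|_p\ge c\min\{L,\ \gamma p+L\sqrt{p/n}\}.$$
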